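\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Property}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\tW}{\widetilde W}
\newcommand{\tU}{\widetilde U}

\title{Root-of-Unity FFT Algorithms\\ with Leading Constant Below $15/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The split-radix algorithm computes a power-of-two discrete Fourier transform with $4n\log_2 n-6n+8$ real operations. Published improvements to its leading constant, such as the $34/9$ of the tangent FFT and the $15/4$ of Alman and Rao, use multipliers that are not roots of unity. Haynal and Haynal found by computer search that, at sizes 256 and 512, the split-radix can be beaten on the standard FFT flowgraph with $n^{th}$ roots of unity alone. They asked whether this saving eventually overtakes that of the tangent FFT.

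This paper shows that it does. For every power of two $n\ge4$, we construct an FFT on the standard flowgraph whose twiddle factors are all $n^{th}$ roots of unity and which uses at most $\frac{1073}{288}\,n\log_2 n+39n$ real operations. The leading constant, $3.7256\ldots$, is below both $34/9$ and $15/4$. We also prove that every FFT on this flowgraph with one such twiddle factor per node needs at least $2.9\,n\log_2 n-3n$ operations under the usual cost rules. All proofs can be checked by hand. The upper bound improves on earlier counts only for very large $n$, and it does not compete asymptotically with the recent $o(n\log n)$ algorithms that use unbounded coefficients.
\end{abstract}

\section{Introduction}

The fast Fourier transform (FFT) of Cooley and Tukey \cite{CT} computes a discrete Fourier transform (DFT) of size $n=2^m$ with $5n\log_2 n+O(n)$ additions and multiplications of real numbers, or FLOPs. The split-radix algorithm \cite{Yavne,DH} needs only $4n\log_2n-6n+8$. The two algorithms perform the same complex additions, arranged in the same flowgraph. They differ in the constant multipliers, or \textbf{twiddle factors}, attached to the nodes of that graph. In both, every twiddle factor is an $n^{th}$ root of unity.

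Later progress came from giving up this last property. Lundy and Van Buskirk \cite{LVB} rescaled intermediate results to reach the leading constant $34/9=3.777\ldots$. The same constant is achieved by the \textbf{tangent FFT} \cite{JF,Bernstein}. Sergeev \cite{Sergeev} refined the rescaling to obtain $3.76875$. Alman and Rao \cite{AR} reached $15/4$ by changing the additions as well, with coefficients as large as $n$. In 2026, a preprint of OpenAI \cite{OpenAI} gave an algorithm with $O(n(\log n)^{1-\delta})$ operations for a small $\delta>0$, in exact arithmetic with unrestricted coefficients. The exponent has since been improved; see \cite{YL}. By Morgenstern's theorem \cite{Morgenstern}, linear algorithms with bounded coefficients need $\Omega(n\log n)$ operations, so for them the leading constant remains the quantity to determine.

The work closest to ours is that of Haynal and Haynal \cite{HH}, who kept both the standard flowgraph and the roots of unity. They parametrized all valid choices of twiddle factors and searched them with an SMT solver. The split-radix turned out to be optimal in this class at sizes 32, 64 and 128. At size 256 the optimum is 6616 FLOPs rather than 6664, and at size 512 they found 15128 rather than 15368. The search did not reach larger sizes, and the solutions showed no evident pattern. In \cite[Section 4]{HH} they left open whether the saving over the split-radix fades, tends to the saving of the tangent FFT, or exceeds it. To our knowledge, no leading constant below 4 has been published for their class.

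This paper bounds the optimum at every size. Let $C(n)$ be the lowest FLOP count of an FFT on the standard flowgraph with one twiddle factor per node, each an $n^{th}$ root of unity. Theorems \ref{thm:upper} and \ref{thm:lower} show that, for every power of two $n\ge4$,
\begin{equation*}
 \frac{29}{10}\,n\log_2 n-3n\;\le\;C(n)\;\le\;\frac{1073}{288}\,n\log_2 n+39n .
\end{equation*}
Since $1073/288<3.726$, the class of \cite{HH} eventually beats the tangent FFT, and also the algorithms of Sergeev and of Alman and Rao. The upper bound is a statement about the leading constant. Its linear term is crude, and it does not improve the counts of \cite{HH} at small sizes.

Several ingredients come from earlier work. Moving a common factor across a butterfly, and ignoring powers of $i$ when counting cost, are the basis of \cite{HH}; the first is known as switching in the theory of gain graphs \cite{Zaslavsky}. Garrido \cite{Garrido} describes FFTs by assigning products of index bits to stages. Letting the position of the expensive twiddle factors depend on the index is the idea of the split-radix and its extensions \cite{Takahashi}. Saidi \cite{Saidi} combined decimation in time with decimation in frequency, and shifting an index to make twiddle factors match is familiar from the conjugate-pair FFT \cite{KE}. Our contribution is a size-64 block with unusually cheap interior twiddle factors, together with a way to interlock such blocks and their mirror images.

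We finish this section with definitions. Section \ref{sec:phases} reduces the design of an FFT to a single congruence. Section \ref{sec:upper} solves that congruence cheaply, and Section \ref{sec:lower} shows that no solution is very cheap. We close with a comparison of results and some open problems.

\subsection{Definitions}

Let $n=2^m$ with $m\ge2$, and let $\omega_n=e^{-2\pi i/n}$. The DFT of $(a_0,\dots,a_{n-1})$ is $\hat a_k=\sum_j a_j\omega_n^{jk}$. We write the two indices in binary as
\begin{equation*}
 j=\sum_{l=1}^m x_l\,2^{m-l},\qquad k=\sum_{h=1}^m y_h\,2^{h-1}.
\end{equation*}
Thus $x_1$ is the \emph{most} significant bit of $j$, while $y_1$ is the \emph{least} significant bit of $k$.

\begin{definition}
The \textbf{standard flowgraph} has rows $0,\dots,m$. The $n$ nodes of row $r$ are the bit strings $(y_1,\dots,y_r;\,x_{r+1},\dots,x_m)$. For $r\ge1$, such a node has the two parents $(y_1,\dots,y_{r-1};\,x_r,\dots,x_m)$ with $x_r\in\{0,1\}$. The edges between rows $r-1$ and $r$ form \textbf{stage} $r$. The input $a_j$ enters at the node of row 0 given by the bits of $j$. The output $\hat a_k$ leaves from the node of row $m$ given by the bits of $k$.
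\end{definition}

There is exactly one path from $a_j$ to $\hat a_k$. Its node in row $r$ is determined by $k\bmod 2^r$ and $j\bmod 2^{m-r}$.

\begin{definition}
\label{def:class}
A \textbf{root-of-unity FFT} computes the DFT on the standard flowgraph as follows. Each node adds its incoming values and multiplies the sum by one twiddle factor, which is an $n^{th}$ root of unity. Each edge may also multiply by a power of $i$, at no cost. A complex addition costs 2 FLOPs. A twiddle factor costs 0 FLOPs if it is a power of $i$, 4 FLOPs if it is a primitive eighth root of unity, and 6 FLOPs otherwise. The lowest total cost is denoted $C(n)$.
\end{definition}

This is the family with shared twiddle factors in \cite{HH}, with the same costs. That paper also allows different twiddle factors on the two edges leaving a node, and shows with computer assistance that this does not lower the optimum \cite[Theorem 3.1]{HH}. We do not use that result. Our algorithms belong to both families, and our lower bound is proved for Definition \ref{def:class}.

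The additions always cost $2nm$ FLOPs, so only the twiddle factors concern us.

\section{A Phase Representation for a Family of FFT Algorithms}
\label{sec:phases}

\subsection{Phases and Their Cost}

Since powers of $i$ are free, we measure angles in quarter turns and discard the integer part.

\begin{definition}
The \textbf{phase} of the twiddle factor $e^{-\pi i t/2}$ is the class of $t$ in $\R/\Z$. Its \textbf{cost} is $c(t)$, where $c(0)=0$, $c(\frac12)=4$, and $c(t)=6$ otherwise.
\end{definition}

The $n^{th}$ roots of unity are those whose phase is a multiple of $4/n$. Any two nonzero costs add up to more than 6, so $c(t+t')\le c(t)+c(t')$. We may therefore place several terms on one node and count their costs separately.

\begin{definition}
Row $r$ \textbf{sees} a function of $(j,k)$ if the function depends only on $y_1,\dots,y_r$ and $x_{r+1},\dots,x_m$. Such a function assigns a value to each node of row $r$. If the values are phases, its \textbf{cost} on that row is the sum of their $n$ costs.
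\end{definition}

The phase of $\omega_n^{jk}$ is
\begin{equation}
\label{eq:Phi}
 \Phi=\frac{4jk}{n}\equiv\sum_{l\ge h+2}2^{\,h-l+1}\,y_hx_l \pmod 1 .
\end{equation}

\subsection{Generating an FFT from Its Phases}

The next theorem restates the parametrization of \cite{HH} in the form we need.

\begin{theorem}
\label{thm:phases}
Let $t_0,\dots,t_m$ be functions with values in $\frac4n\Z/\Z$ such that row $r$ sees $t_r$. They are the phases of some root-of-unity FFT if and only if, for all $j$ and $k$,
\begin{equation}
\label{eq:valid}
 t_0+t_1+\dots+t_m\equiv\Phi \pmod 1 .
\end{equation}
\end{theorem}

\begin{proof}
The flowgraph computes the DFT exactly when the product of all factors on the path from $a_j$ to $\hat a_k$ is $\omega_n^{jk}$. Taking phases shows that \eqref{eq:valid} is necessary.

For the converse, start from the radix-2 FFT. It has the factor $(-1)^{x_ry_r}$ on the edges of stage $r$ and the twiddle factor $\omega_n^{E_r}$ on row $r$, where $E_0=E_m=0$ and
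\begin{equation*}
 E_r=x_{r+1}\sum_{h\le r}y_h\,2^{m-r+h-2}\qquad(0<r<m).
\end{equation*}
Put $D_r=E_r-\frac n4t_r$, a residue modulo $n/4$. By \eqref{eq:valid}, the $D_r$ sum to zero. For $0\le r\le m+1$, let $G_r$ be the integer in $[0,n/4)$ with
\begin{equation*}
 G_r\equiv\sum_{q<r}D_q\equiv-\sum_{q\ge r}D_q \pmod{n/4}.
\end{equation*}
The first sum does not involve $y_h$ for $h\ge r$, and the second does not involve $x_l$ for $l\le r$. So $G_r$ involves neither, and row $r$ sees both $G_r$ and $G_{r+1}$. Replace $E_r$ by $E_r+G_r-G_{r+1}$. Since $G_0=G_{m+1}=0$, the product along each path is unchanged. The new exponent is congruent to $\frac n4t_r$ modulo $n/4$, so the new twiddle factor has phase $t_r$.
\end{proof}

\begin{example}
For $n=16$ we have $\Phi=\frac12y_1x_3+\frac14y_1x_4+\frac12y_2x_4$. Row 2 sees this function, so we may take $t_2=\Phi$ and all other $t_r=0$. Four nodes get phase $\frac12$ and four get phase $\pm\frac14$. The total is $128+16+24=168$ FLOPs, the split-radix count.
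\end{example}

By a \textbf{cut} we mean a set of $n$ nodes that meets every path once. A row is a cut, but a cut may also wander between rows. Arbitrary phases on a cut cost at most $6n$. Our algorithm uses two wandering cuts in every nine stages and places only a few cheap phases elsewhere.

\section{Constructing a Low-Cost Family Member}
\label{sec:upper}

We solve \eqref{eq:valid} in three steps. We treat six stages first, then ten, and then any number.

\subsection{A Size-64 Block}

For $m=6$, we have $\Phi\equiv XW/16$, where
\begin{equation*}
 X=x_6+2x_5+4x_4+8x_3,\qquad W=y_1+2y_2+4y_3+8y_4 .
\end{equation*}
We split $XW$ into three interior terms and two boundary terms. The term $A$ is meant for a cut in rows 0 and 1. The term $B$ is meant for a cut that lies in row
\begin{equation*}
 \rho(W)=4+y_1+y_2 .
\end{equation*}
Thus $\rho(W)=4,5,5,6$ when $W\equiv0,1,2,3\pmod 4$, respectively.

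\begin{theorem}
\label{thm:block}
There are functions $S_2,S_3,S_4,A,B$ of $(X,W)$, with values in $\Z/16\Z$, such that
\begin{equation}
\label{eq:block}
 XW\equiv S_2+S_3+S_4+A+B \pmod{16}
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] $S_r$ depends only on $W\bmod2^r$ and $X\bmod2^{6-r}$. The costs of the phases $S_r/16$, summed over these 64 pairs of residues and over $r=2,3,4$, total 128.
\item[(b)] $A$ depends only on $X$ and $y_1$. When $x_5=1$, it does not depend on $y_1$.
\item[(c)] $B$ depends only on $W$ and $X\bmod 2^{6-\rho(W)}$.
\item[(d)] If $W\equiv1\pmod4$, then $B=2W+x_6(W-3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $S_r=4s_r$, where, modulo 4,
\begin{align*}
 s_2&=x_5\bigl[\,y_1x_4\,(2x_3+y_2+1)+2(1-y_1)(1-x_4)(x_3+y_2)\,\bigr],\\
 s_3&=y_1y_2x_5\,(x_4-1+x_6y_3)\\
    &\qquad+2(1-x_5)\bigl[\,(1-y_1)y_2\,(x_4+y_3)+y_1(1-y_2)(x_4+y_3+x_6)\,\bigr],\\
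 s_4&=y_1y_2\bigl[\,x_6y_3\,(x_5-1+2y_4)+2(1-x_6)(1-y_3)(x_5+y_4+1)\,\bigr].
\end{align*}
These involve only the bits allowed in (a). The rest of the proof has two parts.

First we count the cost. The values $s_r=0,1,2,3$ cost $0,6,4,6$. Each $s_r$ vanishes outside the cases listed below. In each case, the four values are those taken as $y_r$ and $x_{r+1}$ vary.
\begin{center}
\begin{tabular}{|c|l|c|c|c|}
\hline
 & Case & Number of cases & Values & Cost\\ \hline
$s_2$ & $x_5=1,\ y_1=x_4=1$ & 2 & $0,1,2,3$ & $2\cdot16$\\
$s_2$ & $x_5=1,\ y_1=x_4=0$ & 2 & $0,0,2,2$ & $2\cdot8$\\ \hline
$s_3$ & $x_5=y_1=y_2=1,\ x_6=0$ & 1 & $0,0,3,3$ & $12$\\
$s_3$ & $x_5=y_1=y_2=1,\ x_6=1$ & 1 & $0,0,1,3$ & $12$\\
$s_3$ & $x_5=0,\ y_1\ne y_2$ & 4 & $0,0,2,2$ & $4\cdot8$\\ \hline
$s_4$ & $y_1=y_2=1,\ x_6=y_3=1$ & 1 & $0,1,2,3$ & $16$\\
$s_4$ & $y_1=y_2=1,\ x_6=y_3=0$ & 1 & $0,0,2,2$ & $8$\\ \hline
\end{tabular}
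\end{center}
The total is $48+56+24=128$, which proves (a).

Second we find $A$ and $B$. Expanding the product gives
\begin{align*}
 XW&\equiv x_6(y_1+2y_2)+2x_5y_1+4\Psi \pmod{16},\\
 \Psi&=2y_1x_3+y_1x_4+2y_2x_4+y_2x_5+2y_3x_5+y_3x_6+2y_4x_6 .
\end{align*}
Let $s=s_2+s_3+s_4$, and abbreviate
\begin{equation*}
 f=2x_3(1-x_4),\quad f'=2x_3+3x_4+2x_6,\quad z=x_6(y_3+2y_4),\quad d=2(1-y_3)(1-y_4).
\end{equation*}
Substituting the eight values of $(x_5,y_1,y_2)$ gives the following table, modulo 4.
\begin{center}
\small
\begin{tabular}{|c|c|l|l|l|}
\hline
$x_5$ & $y_1y_2$ & $\Psi$ & $s$ & $\Psi-s$\\ \hline
1 & 00 & $2y_3+z$ & $f$ & $f+2y_3+z$\\
1 & 01 & $2x_4+1+2y_3+z$ & $f+2+2x_4$ & $f+3+2y_3+z$\\
1 & 10 & $2x_3+x_4+2y_3+z$ & $2x_3x_4+x_4$ & $f+2y_3+z$\\
1 & 11 & $2x_3+3x_4+1+2y_3+z$ & $2x_3x_4+3x_4+3+z+2(1-y_3)y_4$ & $f+d$\\ \hline
0 & 00 & $z$ & $0$ & $z$\\
0 & 01 & $2x_4+z$ & $2x_4+2y_3$ & $2y_3+z$\\
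0 & 10 & $2x_3+x_4+z$ & $2x_4+2y_3+2x_6$ & $f'+2y_3+z$\\
0 & 11 & $2x_3+3x_4+z$ & $z+2x_6+d$ & $f'+d$\\ \hline
\end{tabular}
\end{center}
In the two lines with $y_1=y_2=1$ we used that $s_4\equiv2x_6y_4+2(1-y_3)y_4$ when $x_5=1$, and $s_4\equiv z+2x_6+d$ when $x_5=0$. Both follow by setting $x_6=0$ and $x_6=1$.

The last column equals $A_0+B_0$ modulo 4, where
\begin{equation*}
 A_0=\begin{cases} f & x_5=1,\\ f' & x_5=0,\ y_1=1,\\ 1 & x_5=0,\ y_1=0,\end{cases}
 \qquad
 B_0=\begin{cases} 2y_3x_5+3(1-x_5)+z & (y_1,y_2)=(0,0),\\ 3+2y_3+z & (y_1,y_2)=(0,1),\\ 2y_3+z & (y_1,y_2)=(1,0),\\ d & (y_1,y_2)=(1,1).\end{cases}
\end{equation*}
Hence \eqref{eq:block} holds with
\begin{equation*}
 A=4A_0+3x_6-2y_1(1-x_5),\qquad B=4B_0+2y_1+x_6(y_1+2y_2-3).
\end{equation*}
Statement (b) is immediate. The function $B$ never involves $x_3$ or $x_4$. It involves $x_5$ only when $y_1=y_2=0$, and it does not involve $x_6$ when $y_1=y_2=1$. This is (c). Finally, if $(y_1,y_2)=(1,0)$ then $B=2+8y_3+x_6(4y_3+8y_4-2)$, which is (d).
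\end{proof}

\begin{example}
For $X=15$ and $W=5$ we get $S_2=12$, $S_3=S_4=0$, $A=3$ and $B=12$. The sum is 27, and $27\equiv75\pmod{16}$.
\end{example}

\subsection{Joining Blocks into a Size-1024 Module}

We now use the block on stages 1 to 6 and its mirror image on stages 5 to 10. The two boundary terms of type $B$ can share one cut if they ask for the same row. We arrange this by relabeling each block in a way that depends on which block it is. The relabeling is also chosen so that many phases on the shared cut vanish.

\begin{theorem}
\label{thm:module}
Let $m=10$ and $\alpha,\beta\in\{0,1\}$. There are functions $\In,t_2,\dots,t_8,\Out$ with values in $\frac1{256}\Z/\Z$ such that
\begin{equation*}
 \Phi\equiv\In+t_2+\dots+t_8+\Out\pmod1
\end{equation*}
and the following hold.
\begin{enumerate}
\item[(a)] Row $r$ sees $t_r$, and the total cost of $t_2,\dots,t_8$ is at most 9760.
\item[(b)] $\In$ depends only on $y_1$ and $x_3,\dots,x_{10}$. When $x_5=\alpha$, it does not depend on $y_1$.
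\item[(c)] $\Out$ depends only on $x_{10}$ and $y_1,\dots,y_8$. When $y_6=\beta$, it does not depend on $x_{10}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proof has four parts. The first three treat $\alpha=\beta=1$.

\smallskip\noindent\emph{Relabeling.}
Define $U,X,W,Y\in\{0,\dots,15\}$ by $j\equiv U+16X$ and $k\equiv W+16Y$ modulo 256. The two lowest bits of $X$ are $x_6,x_5$, and those of $Y$ are $y_5,y_6$. We have
\begin{equation}
\label{eq:split}
 \Phi=\frac{jk}{256}\equiv\frac{UW}{256}+\frac{XW}{16}+\frac{YU}{16}\pmod1 .
\end{equation}
Write $U=g+4u$ and $W=g'+4w$ with $g,u,g',w\in\{0,1,2,3\}$. Let $\sigma$ be the permutation of $\{0,1,2,3\}$ that exchanges 1 and 2. Let $\varepsilon_0=\varepsilon_1=-1$ and $\varepsilon_2=\varepsilon_3=1$. Modulo 16, put
\begin{equation*}
 \tW=\varepsilon_g\bigl(W-\sigma(g)+2-4u\bigr)+3,\qquad
 \tU=\varepsilon_{g'}\bigl(U-\sigma(g')-2-4w\bigr)+3 .
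\end{equation*}
These have the form $\tW=\varepsilon_gW+P(U)$ and $\tU=\varepsilon_{g'}U+P'(W)$. So for fixed $U$ and $r\le4$, the residues of $W$ and $\tW$ modulo $2^r$ determine each other. The same holds for $U$ and $\tU$ when $W$ is fixed. The pair $(\tW\bmod4,\ \tU\bmod4)$ is as follows.
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
 & $g'=0$ & $g'=1$ & $g'=2$ & $g'=3$\\ \hline
$g=0$ & $(1,1)$ & $(0,3)$ & $(3,0)$ & $(2,2)$\\
$g=1$ & $(3,0)$ & $(2,2)$ & $(1,1)$ & $(0,3)$\\
$g=2$ & $(0,3)$ & $(1,1)$ & $(2,2)$ & $(3,0)$\\
$g=3$ & $(2,2)$ & $(3,0)$ & $(0,3)$ & $(1,1)$\\ \hline
\end{tabular}
\end{center}
In every entry,
\begin{equation}
\label{eq:rows}
 \rho(\tW)+\rho(\tU)=10 .
\end{equation}
The entry is $(1,1)$ exactly when $g'=\sigma(g)$. We then call the pair $(U,W)$ \textbf{matched}.

\smallskip\noindent\emph{Placing the terms.}
Modulo 16, we have $XW\equiv\varepsilon_g\bigl(X\tW-P(U)X\bigr)$ and $YU\equiv\varepsilon_{g'}\bigl(Y\tU-P'(W)Y\bigr)$. Expand $X\tW$ and $Y\tU$ by Theorem \ref{thm:block} and substitute into \eqref{eq:split}. For any functions $R(U)$ and $R'(W)$, this writes $\Phi$ as the sum of the six interior terms
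\begin{equation*}
 \tfrac1{16}\varepsilon_gS_r(X,\tW),\qquad \tfrac1{16}\varepsilon_{g'}S_r(Y,\tU)\qquad(r=2,3,4)
\end{equation*}
and the three terms
\begin{align*}
 \In&=\tfrac1{16}\varepsilon_g\bigl(A(X,\tW)-P(U)X\bigr)-R(U),\\
 \Out&=\tfrac1{16}\varepsilon_{g'}\bigl(A(Y,\tU)-P'(W)Y\bigr)-R'(W),\\
 M&=\tfrac1{256}UW+\tfrac1{16}\bigl(\varepsilon_gB(X,\tW)+\varepsilon_{g'}B(Y,\tU)\bigr)+R(U)+R'(W).
\end{align*}
Statements (b) and (c) follow from Theorem \ref{thm:block}(b).

The interior term containing $S_r(X,\tW)$ depends only on $U$, $X\bmod2^{6-r}$ and $W\bmod2^r$. Row $r$ sees it, and we place it there. For each of the 16 values of $U$, these three terms cost 128, because neither the relabeling nor the sign affects the cost. Symmetrically, we place the term containing $S_r(Y,\tU)$ on row $10-r$. The six interior terms cost $32\cdot128=4096$ in all.

Rows 4, 5 and 6 all see $U$ and $W$. Fix $(U,W)$ and let $r=\rho(\tW)$. By Theorem \ref{thm:block}(c) and \eqref{eq:rows}, $M$ then depends only on $X\bmod2^{6-r}$ and $Y\bmod2^{r-4}$. These residues label the four nodes of row $r$ with the given $U$ and $W$, and we place $M$ on those nodes. Altogether $M$ occupies 1024 nodes. Let $t_r$ be the sum of the terms placed on row $r$.

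\smallskip\noindent\emph{The cost of $M$.}
Let $(\mu_0,\dots,\mu_3)=(1,-1,-1,-2)$ and $(\nu_0,\dots,\nu_3)=(1,-1,-1,-5)$. Choose
\begin{equation*}
 R(U)=\frac{\mu_u-6\varepsilon_g}{16}-\frac{\sigma(g)u}{64}+\kappa_g,\qquad
 R'(W)=\frac{\nu_w-6\varepsilon_{g'}}{16}-\frac{\sigma(g')W}{256}-\kappa_{\sigma(g')},
\end{equation*}
where $\kappa_0=0$, and $\kappa_1,\kappa_2,\kappa_3\in\frac1{64}\Z/\Z$ are fixed below.

Suppose $(U,W)$ is matched, and put $\delta=2+4w-4u$. Then $\tW=\varepsilon_g\delta+3$ and $\tU=-\varepsilon_{g'}\delta+3$, and both are congruent to 1 modulo 4. Theorem \ref{thm:block}(d) gives
\begin{equation*}
 \varepsilon_gB(X,\tW)\equiv2\delta+6\varepsilon_g+x_6\delta,\qquad
 \varepsilon_{g'}B(Y,\tU)\equiv-2\delta+6\varepsilon_{g'}-y_5\delta \pmod{16}.
\end{equation*}
Also $UW=\sigma(g')W+4\sigma(g)u+16uw$ and $\kappa_g=\kappa_{\sigma(g')}$. Therefore
\begin{equation*}
 16M\equiv(uw+\mu_u+\nu_w)+(x_6-y_5)\,\delta\pmod{16}.
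\end{equation*}
The four nodes lie in row 5 and are labeled by $(x_6,y_5)$. The values of $uw+\mu_u+\nu_w$, with rows indexed by $u$ and columns by $w$, are
\begin{equation*}
 \begin{pmatrix} 2&0&0&-4\\ 0&-1&0&-3\\ 0&0&2&0\\ -1&0&3&2\end{pmatrix}.
\end{equation*}
Each of the eight zero entries gives $M=0$ at the two nodes with $x_6=y_5$. Each of the three entries equal to 2 lies on the diagonal, where $\delta=2$, and gives $M=0$ at the node with $x_6=0$ and $y_5=1$. So $M$ vanishes at 19 nodes for each of the four values of $g$, whatever the $\kappa_g$ are.

Next fix $g\in\{1,2,3\}$, and consider the 64 nodes carrying $M$ for which $U\equiv g$ and $W\equiv0$ modulo 4. Their pairs $(U,W)$ are not matched. At each of them, $M$ is $\kappa_g$ plus a multiple of $\frac1{64}$ that does not depend on $\kappa_1,\kappa_2,\kappa_3$. As $\kappa_g$ runs through its 64 values, each node has phase 0 once and phase $\frac12$ once. The average total cost of these nodes is thus $62\cdot6+4=64\cdot6-8$. Choose $\kappa_g$ so that the cost is at most this average.

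The cost of $M$ is now at most $6\cdot1024-6\cdot4\cdot19-3\cdot8=5664$. Adding 4096 gives 9760, which proves (a).

\smallskip\noindent\emph{Other values of $\alpha$ and $\beta$.}
The substitution $j\mapsto j+32$ flips $x_5$, fixes $x_{10}$, and permutes the nodes of every row. It increases $\Phi$ by $k/8$, which depends only on $y_1,y_2,y_3$. Make this substitution in every term and subtract $k/8$ from $\Out$. The result is a solution of the same cost with $\alpha$ flipped. In the same way, $k\mapsto k+32$ flips $\beta$, with $j/8$ subtracted from $\In$.
\end{proof}

\subsection{Chaining Modules}

Consecutive modules will overlap in one stage. The parameters $\alpha$ and $\beta$ let the term $\Out$ of one module share a cut with the term $\In$ of the next.

\begin{theorem}
\label{thm:upper}
Let $n=2^m\ge4$, and write $m=9q+1+e$ with $0\le e\le8$. Then
\begin{equation*}
 C(n)\le2nm+\Bigl(\frac{497}{32}\,q+6(e+1)\Bigr)n\le\frac{1073}{288}\,n\log_2n+39n .
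\end{equation*}
\end{theorem}

\begin{proof}
Substituting $q=(m-1-e)/9$ turns the middle expression into $\frac{1073}{288}nm+\frac{1231}{288}(e+1)n$. This gives the second inequality. If $q=0$, the radix-2 FFT gives the first. So let $q\ge1$. We construct a solution of \eqref{eq:valid}.

Put $m_p=9p+1$. For $1\le p\le q$, module $p$ consists of the ten stages $m_{p-1},\dots,m_p$. Sort the terms $2^{h-l+1}y_hx_l$ of \eqref{eq:Phi} into three kinds.
\begin{enumerate}
\item If $l>m_q$, place the term on row $l-1$, which sees it. This uses $e$ rows and costs at most $6en$.
\item If $h$ and $l$ lie in a common module, that module is unique. Let $\Phi_p$ be the sum of these terms for module $p$. It is the function $\Phi$ for ten stages, written in the bits of that module.
\item Otherwise $h<m_p<l$ for some $p$ with $1\le p<q$. Assign the term to the least such $p$, and let $K_p$ be the sum of the terms assigned to $p$.
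\end{enumerate}

Expand $\Phi_p$ by Theorem \ref{thm:module}, with parameters $\alpha_1=\beta_q=1$ and
\begin{equation*}
 \beta_p=x_{m_p+4},\qquad \alpha_{p+1}=1-y_{m_p-4}\qquad(1\le p<q).
\end{equation*}
Thus $\alpha_p$ depends only on a $y$-bit before module $p$, and $\beta_p$ only on an $x$-bit after it. Fixing all $y$-bits before the module and all $x$-bits after it selects one of $n/1024$ disjoint copies of the size-1024 flowgraph. Both parameters are constant on that copy. So the terms $t_2,\dots,t_8$ can be placed on the corresponding rows of each copy, at a cost of at most $\frac{9760}{1024}n=\frac{305}{32}n$ per module.

It remains to place the boundary terms. Row 1 sees $\In_1$, and row $m_q-1$ sees $\Out_q$. These two cost at most $12n$. For $1\le p<q$, write $r=m_p$ and let
\begin{equation*}
 F_p=\Out_p+K_p+\In_{p+1}.
\end{equation*}
This function involves only $y_1,\dots,y_r$ and $x_r,\dots,x_m$. Only $\Out_p$ can involve $x_r$, and only $\In_{p+1}$ can involve $y_r$. The bit called $y_6$ in module $p$ is $y_{r-4}$, and the bit called $x_5$ in module $p+1$ is $x_{r+4}$. There are two cases.
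\begin{itemize}
\item If $x_{r+4}=y_{r-4}$, then $y_{r-4}=\beta_p$, so $F_p$ does not depend on $x_r$. Place it on row $r$.
\item If $x_{r+4}\ne y_{r-4}$, then $x_{r+4}=\alpha_{p+1}$, so $F_p$ does not depend on $y_r$. Place it on row $r-1$.
\end{itemize}
Both rows see $x_{r+4}$ and $y_{r-4}$. Hence $F_p$ occupies half of each row and costs at most $6n$.

Since $m\ge10$, all phases used are multiples of $4/n$, and Theorem \ref{thm:phases} yields a root-of-unity FFT. Its twiddle factors cost at most
\begin{equation*}
 \Bigl(\frac{305}{32}\,q+6(q-1)+12+6e\Bigr)n=\Bigl(\frac{497}{32}\,q+6(e+1)\Bigr)n. \qedhere
\end{equation*}
\end{proof}

\section{Bounding the Family from Below}
\label{sec:lower}

Now let $t_0,\dots,t_m$ be the phases of an arbitrary root-of-unity FFT. For a bit $b$, let $\Delta_b$ denote the value at $b=1$ minus the value at $b=0$. For $h<l$, only rows $h,\dots,l-1$ see both $y_h$ and $x_l$. So \eqref{eq:Phi} and \eqref{eq:valid} give
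\begin{equation}
\label{eq:diff}
 \sum_{r=h}^{l-1}\Delta_{y_h}\Delta_{x_l}\,t_r\equiv2^{\,h-l+1}\pmod1
\end{equation}
for every setting of the other bits. We use the cases $l-h=1,2,3$ in turn.

\subsection{Cells and Slopes}

\begin{definition}
For $1\le r\le m-1$, a \textbf{cell} of row $r$ is a set of four nodes of that row that differ only in $y_r$ and $x_{r+1}$. An element of $\R/\Z$ is \textbf{tame} if it is 0 or $\frac12$, and \textbf{wild} otherwise. A cell is wild if one of its four phases is wild.
\end{definition}

By \eqref{eq:diff} with $l=h+1$, the phases on a cell have the form $\gamma+\lambda x_{r+1}+\tau y_r$. We call $\lambda$ and $\tau$ the \textbf{slopes} of the cell. Give each slope a weight $\chi$, with $\chi(0)=0$, $\chi(\frac12)=4$, and $\chi=2$ for a wild slope.

\begin{prop}
\label{prop:cell}
Every cell costs at least $\chi(\lambda)+\chi(\tau)$. A wild cell costs at least $\chi(\lambda)+\chi(\tau)+8$.
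\end{prop}

\begin{proof}
If the cell is not wild, both slopes are tame. If one of them is nonzero, then two nodes have phase $\frac12$ and the cell costs 8, which is enough.

If the cell is wild but both slopes are tame, all four phases are wild and the cell costs 24. Otherwise we may assume by symmetry that $\lambda$ is wild. For each value of $y_r$, one of the two phases is then wild, so the cell costs at least 12. This is enough unless $\tau=\frac12$. In that case the four phases are distinct, so a third one is nonzero and the cell costs at least $16>2+4+8$.
\end{proof}

\subsection{Size-8 and Size-16 Butterflies}

As in \cite{HH}, we use the small FFT flowgraphs contained in the large one. A \textbf{butterfly} on stages $h,\dots,l$ is the subgraph on rows $h-1,\dots,l$ obtained by fixing the $y$-bits before $y_h$ and the $x$-bits after $x_l$. Its size is $2^{l-h+1}$.

A size-8 butterfly on stages $h,h+1,h+2$ contains two cells of row $h$, distinguished by $x_{h+2}$. It also contains two cells of row $h+1$, distinguished by $y_h$. We call each of these two sets of cells a \textbf{pair}, and call a pair wild if both its cells are. Let $\tau_0,\tau_1$ be the $\tau$-slopes of the first pair, and $\lambda_0,\lambda_1$ the $\lambda$-slopes of the second. Then \eqref{eq:diff} with $l=h+2$ reads
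\begin{equation}
\label{eq:eight}
 \tau_1-\tau_0+\lambda_1-\lambda_0\equiv\tfrac12\pmod1 .
\end{equation}
Each slope of each cell occurs in at most one of these equations.

A size-16 butterfly on stages $r-1,\dots,r+2$ has \textbf{middle row} $r$. It contains four \textbf{middle cells} in that row, distinguished by $y_{r-1}$ and $x_{r+2}$. They form four pairs, arranged in a cycle. The pairs it contains in rows $r-1$ and $r+1$, one from each of its four size-8 butterflies, are its \textbf{outer pairs}. A pair is an outer pair of at most one size-16 butterfly.

\begin{prop}
\label{prop:sixteen}
Every size-16 butterfly has a wild middle cell or a wild outer pair.
\end{prop}

\begin{proof}
Suppose no middle cell is wild. Apply \eqref{eq:diff} with $h=r-1$ and $l=r+2$. The right side is $\frac14$, and the term from row $r$ is tame. The term from row $r-1$ is a difference of two $\tau$-slopes, and the term from row $r+1$ is a difference of two $\lambda$-slopes. One of these four slopes must be wild. It belongs to a cell of an outer pair. In the equation \eqref{eq:eight} containing it, two of the other slopes belong to middle cells and are tame. The remaining slope is therefore wild as well, and so the outer pair is wild.
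\end{proof}

\begin{theorem}
\label{thm:lower}
For every $n=2^m\ge4$, we have $C(n)\ge\frac{29}{10}\,n\log_2n-3n$.
\end{theorem}

\begin{proof}
Let $N$ be the number of wild cells. The proof has two parts.

First, in each equation \eqref{eq:eight}, either some slope equals $\frac12$ or at least two slopes are wild. The four weights therefore sum to at least 4. There are $(m-2)n/8$ size-8 butterflies, so by Property \ref{prop:cell} the twiddle factors cost at least $(m-2)n/2+8N$.

Second, we show that $N\ge(m-5)n/20$. We may assume $m>5$. Consider a size-16 butterfly with $v\ge1$ wild middle cells, among which there are $v'$ wild pairs. For $v=1,2,3,4$ we have $v'\le0,1,2,4$ respectively, so $1+v'\le\frac54v$. Every cell and every pair in rows $2,\dots,m-2$ lies in the middle row of exactly one size-16 butterfly. Summing over these butterflies, the number of them that have a wild middle cell, plus the number of wild pairs in rows $2,\dots,m-2$, is at most $\frac54N$.

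By Property \ref{prop:sixteen}, each of the $(m-5)n/16$ size-16 butterflies with middle row in $3,\dots,m-3$ either has a wild middle cell or has its own wild outer pair in those rows. Hence $(m-5)n/16\le\frac54N$, as claimed.

Including the additions, the FFT costs at least
\begin{equation*}
 2nm+\frac{(m-2)n}{2}+\frac{2(m-5)n}{5}=\frac{29}{10}\,nm-3n. \qedhere
\end{equation*}
\end{proof}

\section{Results}

Table \ref{tab:results} compares Theorem \ref{thm:upper} with the earlier algorithms whose cost has order $n\log n$. Over the split-radix, the tangent FFT saves $\frac{64}{288}n\log_2n+O(n)$ FLOPs, and our algorithm saves at least $\frac{79}{288}n\log_2n-O(n)$. Haynal and Haynal observed that the ratio of their saving to that of the tangent FFT is $0.43$ at size 256 and $0.75$ at size 512. For the best root-of-unity FFT, the lower limit of this ratio is at least $79/64>1.23$.

\begin{table}[ht]
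\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Algorithm} & \textbf{Leading constant} & \textbf{Root-of-unity FFT}\\ \hline
Radix-2 \cite{CT} & $5$ & yes\\
Split-radix \cite{Yavne,DH} & $4$ & yes\\
Van Buskirk, tangent FFT \cite{LVB,JF,Bernstein} & $34/9=3.7777\ldots$ & no\\
Sergeev \cite{Sergeev} & $3.76875$ & no\\
Alman and Rao \cite{AR} & $15/4=3.75$ & no\\
Theorem \ref{thm:upper} & $1073/288=3.7256\ldots$ & yes\\ \hline
\end{tabular}
\caption{Coefficient of $n\log_2 n$ in the FLOP Count}
\label{tab:results}
\end{table}

The constant has a simple breakdown. Every nine stages contain two cuts, costing at most $6n$ each, and two layers of blocks, costing $2n$ each. This alone gives $2+\frac{16}{9}=\frac{34}{9}$, a tie with the tangent FFT. The 480 FLOPs saved on the middle cut of each module lower the constant by a further $\frac{480}{9\cdot1024}=\frac{5}{96}$.

We have not optimized the linear term. The two ends of the flowgraph and the $e$ leftover stages are all charged at the full price. The tangent FFT uses $\frac{34}{9}n\log_2n-\frac{124}{27}n+O(\log n)$ FLOPs \cite{JF}, and even for $e=0$ our bound falls below this only at about $n=2^{172}$. We therefore make no claim of practical speed.

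\section{Conclusions and Future Work}

On the standard flowgraph, with one $n^{th}$ root of unity per node, the lowest FLOP count lies between $2.9\,n\log_2n-O(n)$ and $\frac{1073}{288}\,n\log_2n+O(n)$. The savings that Haynal and Haynal found at two sizes thus extend to the leading term. Neither rescaling nor a new pattern of additions is needed to go below $15/4$.

The exact constant remains open, and we have no reason to think that either bound is tight. The lower bound uses only butterflies of size at most 16. The upper bound leaves the cuts between modules at full price, and we have not shown that the block or the middle cut is optimal. Each of these is a finite problem, well suited to the SMT methods of \cite{HH}. Two further questions are to find the least $n$ at which a root-of-unity FFT beats the tangent FFT, and to decide whether 15128 FLOPs is optimal at size 512.

\end{document}
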